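# Optimal Deviation from Centralized Momentum in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated optimizers are often designed to imitate centralized SGD with momentum (SGDM). Jin et al. (2022) bounded the deviation from SGDM after $t$ steps by $O(e^{\lambda t})$ for local momentum and by $O(t^2)$ for their decoupled method FedDA. We sharpen both bounds and determine the smallest deviation that any communication protocol can guarantee. First, we compute the exact worst-case exponent of local momentum. On convex $L$-smooth losses it is positive if and only if $\eta L>2(1-\beta)/(1+\beta)$. Second, the worst-case deviation of FedDA is $\Theta(t)$ under the original assumptions and $\Theta(\sqrt t)$ on convex losses. Third, we prove matching lower bounds, in high dimension, for all randomized protocols with a given bit budget. The optimal deviation on convex mini-batch losses is a communication term plus a momentum term. The latter appears exactly above the same threshold and does not depend on client heterogeneity.

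## 1. Introduction

In federated learning (FL), clients take several steps on their own data between communications (McMahan et al., 2017). The resulting model differs from the one that a centralized optimizer would produce from the same mini-batches. Mime (Karimireddy et al., 2020) and FedDA (Jin et al., 2022) were designed to keep the two processes close.

Jin et al. (2022) quantify this closeness in an ODE model of one round. With Lipschitz and bounded gradients, they bound the deviation by $O(e^{\lambda t})$ for local momentum and by $O(t^2)$ for FedDA. Three questions remain: (1) Sharpness. Neither estimate has a matching lower bound. (2) Many rounds. The estimates do not account for periodic aggregation. (3) Optimality. A different method might do better with the same communication.

Other relevant results fall into two categories. (1) Trajectory comparisons bound the distance to a centralized run that is restarted in every round. The bounds of Wang et al. (2019), and of Liu et al. (2020) for momentum, are exponential in the length of the round. (2) Stability analyses compare two runs of one optimizer. On convex losses, SGD is nonexpansive when $\eta L\le2$ (Hardt et al., 2016), while two runs can separate like $\sqrt t$ without smoothness (Bassily et al., 2020). Neither category says what an arbitrary federated protocol can achieve.

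This work answers the three questions. Gradient descent illustrates the idea. If two runs on a convex $L$-smooth loss differ by $x$ and their gradients differ by $\gamma$, then
$$\|x-\eta\gamma\|^2\le\|x\|^2+2\eta\,(\eta/2-1/L)\,\|\gamma\|^2 .$$
In a suitable norm, SGDM obeys the same inequality with $\eta/2$ replaced by $\vartheta=\eta(1+\beta)/(2(1-\beta))$. The excess $\Delta=\max\{\vartheta-1/L,0\}$ therefore limits how fast momentum separates two runs. We show that this speed is attained, and that it magnifies information which the clients cannot afford to exchange.

The table lists the resulting parameter deviations. Here $G$ bounds the gradients, $\zeta$ bounds the heterogeneity, $d$ is the dimension, and $h=\eta T$ for $T$ local steps. The last row holds in the range specified in Theorem 3.

| Method | Jin et al. (2022) | Same assumptions, this work | Convex losses, this work |
|---|---|---|---|
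| Local momentum | $O(e^{\lambda t})$ | exact exponent, and $O(G\eta t)$ | $O\big(\sqrt{\eta t}\,(\zeta\sqrt{h+\vartheta}+G\sqrt\Delta)\big)$ |
| FedDA | $O(t^2)$ | $\Theta(G\eta t)$ | $O\big(\sqrt{\eta t}\,(\zeta\sqrt h+G\sqrt\vartheta)\big)$ |
| Best protocol with $\Theta(d)$ bits per round | not studied | $\Theta(G\eta t)$ | $\Theta\big(\sqrt{\eta t}\,(\zeta\sqrt h+G\sqrt\Delta)\big)$ |

The last row is our main result. To our knowledge, it is the first characterization of the optimal deviation from SGDM under a bit budget. Appendix A.1 discusses related work and the origin of our tools.

## 2. Preliminaries and Notations

Client $i$ has weight $p_i>0$, with $\sum_ip_i=1$. Its mini-batch loss at step $t$ is $f^i_t:\mathbb R^d\to\mathbb R$, with gradient $g^i_t$, and $g_t=\sum_ip_ig^i_t$. The sequence of losses is arbitrary, so fixed losses are a special case. For $\eta>0$ and $\beta\in(0,1)$, centralized SGDM is
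$$m_{t+1}=\beta m_t+(1-\beta)g_t(W_t),\qquad W_{t+1}=W_t-\eta m_{t+1}.\tag{1}$$
All methods start from the same $(W_0,m_0)$, and all clients participate.

In **local momentum**, client $i$ runs Eq. (1) with $g^i_t$ on its own state $(W^i_t,m^i_t)$. Every $T$ steps, these states are replaced by their weighted average $(\bar W_t,\bar m_t)$.

In **FedDA**, with unit server rate as in the theorem of Jin et al. (2022), the updates are
$$W^i_{t+1}=W^i_t-\eta g^i_t(W^i_t),\quad \bar m_{t+1}=\beta\bar m_t+(1-\beta)\sum_ip_ig^i_t(W^i_t),\quad \bar W_{t+1}=\bar W_t-\eta\bar m_{t+1}.\tag{2}$$
Every $T$ steps, each $W^i$ is reset to $\bar W$.

We use the following assumptions.

- **(A1)** Every $g^i_t$ is $L$-Lipschitz.
- **(A2)** $\|g^i_t\|\le G$ everywhere, and $\|m_0\|\le G$.
- **(A3)** $\|g^i_t-g^j_t\|\le\zeta$ everywhere, with $\zeta>0$.

The first two are the assumptions of Jin et al. (2022), with the initial momentum included in $G$. They imply (A3) with $\zeta=2G$, so we take $\zeta\le2G$ whenever (A2) is in force. Put
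$$h=\eta T,\quad\alpha=\eta(1-\beta),\quad\kappa=\frac{\eta\beta}{1-\beta},\quad\vartheta=\kappa+\frac\eta2,\quad\Delta=\max\Big\{\vartheta-\frac1L,0\Big\}.$$
Thus $\Delta>0$ exactly when $\eta L>2(1-\beta)/(1+\beta)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

We will use cocoercivity (Nesterov, 2004, Theorem 2.1.5): if $f$ is convex with $L$-Lipschitz gradient, then
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2/L.\tag{3}$$

## 3. Dissipation of SGDM and Local Momentum

We first compare two runs of SGDM. Let $(x,m)$ be the difference of their states and $u$ the difference of their gradients. One step gives $m^+=\beta m+(1-\beta)u$ and $x^+=x-\eta m^+$, so
$$x^+-\kappa m^+=x-\kappa m-\eta u.\tag{4}$$
Define a Euclidean norm by
$$N(x,m)^2=\|x-\kappa m\|^2+\frac{\eta\kappa}{1-\beta}\|m\|^2 .$$
It satisfies $\|x\|\le\sqrt2\,N(x,m)$.

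By Eq. (4), the first term of $N^2$ changes by $-2\eta\langle u,x\rangle+2\eta\kappa\langle u,m\rangle+\eta^2\|u\|^2$. The second changes by $\eta\kappa(\|u\|^2-\|m\|^2-\beta\|u-m\|^2)$. Adding them gives
$$N(x^+,m^+)^2-N(x,m)^2=-2\eta\langle u,x\rangle+2\eta\vartheta\|u\|^2-\eta\kappa(1+\beta)\|u-m\|^2.\tag{5}$$

**Lemma 1.** *Assume (A1)–(A3) and convex losses. If two clients run SGDM from a common state, their $N$-distance during the next $T$ steps is at most*
$$S=3G\sqrt{\Delta h}+2\zeta h .$$
*This also holds for $\beta=0$, where $N(x,m)=\|x\|$.*

*Proof.* Write $u=\gamma+r$, with $\gamma=g^i_t(W^i)-g^i_t(W^j)$ and $\|r\|\le\zeta$. By Eqs. (3) and (5), the input $\gamma$ increases $N^2$ by at most $2\eta\Delta\|\gamma\|^2\le8\eta\Delta G^2$. By linearity, the input $r$ adds a vector of $N$-norm $\eta\sqrt{1+\beta}\,\|r\|$. Hence
$$N^+\le(N^2+8\eta\Delta G^2)^{1/2}+\sqrt2\,\eta\zeta .$$
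Induction gives $N\le G\sqrt{8\Delta\eta s}+\sqrt2\,\eta\zeta s$ after $s$ steps. ∎

Lemma 1 uses the gradient bound. Before that bound takes effect, the deviation can grow exponentially, and we can compute the exponent.

Suppose every $f^i_t-\frac\mu2\|\cdot\|^2$ is convex, where $\mu\in[-L,0]$. The case $\mu=-L$ follows from (A1), and $\mu=0$ is convexity. Set
$$c=1+\beta-\frac{\alpha(L+\mu)}2,\qquad\nu=\frac{\alpha(L-\mu)}2,$$
and define $\rho>\sqrt\beta$ by
$$\begin{cases}\rho+\beta/\rho=|c|+\nu,&\text{if }|c|(|c|+\nu)\ge4\beta,\\[2pt] \rho-\beta/\rho=\nu\big/\sqrt{1-c^2/(4\beta)},&\text{otherwise.}\end{cases}\tag{6}$$

**Theorem 1 (exact exponent of local momentum).** *Under (A1), (A3) and this curvature bound, $\rho\ge1$. For all $i$, $t$ and $T$, local momentum satisfies*
$$\|W^i_t-W_t\|\le2\eta\zeta\sum_{s<t}\rho^s,\qquad\|m^i_t-m_t\|\le4\zeta\sum_{s<t}\rho^s .$$
*For every $t<T$, there is a two-client instance in $\mathbb R^2$ with*
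$$\|W^1_t-W_t\|\ge\tfrac14(1-\beta)^2\eta\zeta\sum_{s<t}\rho^s .$$
*The instance can be chosen to satisfy (A2) when $\zeta/G$ is small enough for the given $t$. If $\mu=0$, then $\rho>1$ if and only if $\Delta>0$.*

For example, take $\beta=0.9$ and convex losses. Exponential growth is impossible for $\eta L\le2/19$ and possible for every larger value. Appendix A.2 contains the proof.

## 4. Optimal Deviation: FedDA+SGDM and General Protocols

We now follow the aggregated model across rounds. Heterogeneity cancels in the weighted average, so it acts only through the distance between clients. Lemma 1 controls that distance.

**Theorem 2 (deviation over many rounds).** *Assume (A1)–(A3), with arbitrary $\eta$, $\beta$, $T$ and $t$.*

*(a) FedDA and local momentum both satisfy*
$$\|\bar m_t-m_t\|\le2G\min\{1,L\eta t\},\qquad\|\bar W_t-W_t\|\le2G\eta t\min\{1,L\eta t\}.$$

*(b) If the losses are convex, then*
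$$\|\bar W_t-W_t\|\lesssim\begin{cases}\sqrt{\eta t}\,\big(\zeta\sqrt h+G\sqrt\vartheta\big)&\text{for FedDA},\\[2pt] \sqrt{\eta t}\,\big(\zeta\sqrt{h+\vartheta}+G\sqrt\Delta\big)&\text{for local momentum}.\end{cases}$$

Part (a) is elementary, but it already replaces $O(t^2)$ by $O(t)$. It also shows that under (A2) the exponential growth of local momentum is transient. Both orders for FedDA are attained by losses that do not change with $t$.

**Proposition 1.** *Let $T\ge2$. Each of the following holds for FedDA on some instance with two fixed losses satisfying (A1) and (A2).*

*(a) $\|\bar W_t-W_t\|/(\eta t)\to G/2$.*

*(b) Given $h\ge\max\{\vartheta,2/L\}$ and $t=RT$ with an integer $R\ge24$, the losses are convex and $\|\bar W_t-W_t\|\ge G\sqrt{h\eta t}/96$.*

**Optimality among all protocols.** Consider two clients of equal weight, with $W_0=m_0=0$. Each knows its entire sequence of losses in advance and has unlimited computing power. They may share randomness and exchange any number of messages, of total length at most $24dR$ bits. Client 1 then outputs $\hat W$. Define
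$$\mathcal D(t,R)=\inf_{\text{protocols}}\ \sup_{\text{losses}}\ \mathbb E\|\hat W-W_t\|,$$
where the losses satisfy (A1)–(A3). Define $\mathcal D_{\rm cvx}$ in the same way for convex losses. Up to a constant factor, this budget is that of $R$ rounds of FedDA with a fixed word length.

**Theorem 3 (optimal deviation).** *There are an absolute constant $C_0$ and a constant $C_1=C_1(\beta,\eta L)$ with the following property. If the positive integers $d,t,R$ satisfy*
$$d\ge C_0R,\qquad\frac{\eta t}R\ge C_0\Big(\vartheta+\frac1L\Big),\qquad t\ge C_1\log\frac{4G}\zeta,$$
*then*
$$\mathcal D(t,R)\asymp G\eta t,\qquad\qquad\mathcal D_{\rm cvx}(t,R)\asymp\frac{\zeta\eta t}{\sqrt R}+G\sqrt{\Delta\,\eta t}.\tag{7}$$

For $t=RT$, the first convex term equals $\zeta\sqrt{h\eta t}$. Within its range, the theorem has three consequences.

1. Under the original assumptions, no protocol improves on linear growth.
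2. On convex losses, the FedDA bound has the optimal order whenever $\zeta^2h\ge G^2\vartheta$ or $\eta L\ge4(1-\beta)/(1+\beta)$. The first condition holds when no heterogeneity bound is imposed, that is, when $\zeta=2G$. Quantized local momentum is optimal throughout.
3. At or below the threshold, the optimal convex deviation is proportional to $\zeta$. Above it, any positive heterogeneity forces the additional term $G\sqrt{\Delta\eta t}$, after a delay that is logarithmic in $G/\zeta$.

Theorem 2 and Proposition 1 are proved in Appendix A.3, and Theorem 3 in Appendix A.4.

## 5. Conclusions

We determined the exact exponent of local momentum, the growth orders of FedDA, and the optimal deviation from SGDM under a bit budget. These results do not support an exponential separation between local and decoupled momentum. Amplification is a property of centralized SGDM, and it limits every protocol in the range of Theorem 3.

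The results concern worst-case trajectories rather than test accuracy. The lower bounds in Theorems 1 and 3 use losses that change between steps, and we do not claim them for fixed losses or i.i.d. mini-batches. Partial participation, Adam and AdaGrad are not covered.

## A. Appendix

### A.1. Related Work

The closest results are the deviation estimates of Jin et al. (2022) and Liu et al. (2020). Lucchetti and Völp (2026) give a recent one-round comparison without momentum. Other analyses of local methods measure stationarity (Yu et al., 2019; Cheng et al., 2023), objective error (Glasgow et al., 2022; Patel et al., 2026), or fixed-point bias (Wang, 2026). Bit lower bounds for distributed minimization go back to Tsitsiklis and Luo (1987). They concern finding a good point rather than reproducing an iterate.

For $\beta=0$ and $L=\infty$, the expression $G\sqrt{\Delta\eta t}$ reduces to the $\eta G\sqrt t$ instability of Bassily et al. (2020). Attia and Koren (2021) proved exponential instability of Nesterov's method on convex losses.

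The step-size boundary $\Delta=0$ is the one given by the circle criterion for heavy ball; see Lessard et al. (2016), Badithela and Seiler (2019), and Ugrinovskii et al. (2022) for this approach. Showing that such a criterion is exact by means of complex gains is also classical (Hinrichsen and Pritchard, 1992). Theorem 1 applies these ideas to federated deviation. The variable $W-\kappa m$ is standard (Ghadimi et al., 2015).

The quantizer in Appendix A.4 follows the lattice scheme of Davies et al. (2021). Lemma 2 is a direct-sum form of the indexing lower bound (Miltersen et al., 1998), proved by standard information arguments (Bar-Yossef et al., 2004). Feldman (2016) stored exponentially many bits in a convex maximum. Our contribution is to make SGDM read such bits and amplify them at the rate allowed by Eq. (5), which gives the matching bounds in Eq. (7).

### A.2. Exact Exponent of Local Momentum

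**Local momentum deviates at rate at most $\rho$.** Put $x=W^i_t-W_t$ and $y=x+\eta(m^i_t-m_t)$. Write the gradient difference as $\gamma+r$, where
$$\gamma=g^i_t(W^i_t)-g^i_t(W_t),\qquad r=g^i_t(W_t)-g_t(W_t),\qquad\|r\|\le\zeta .$$
Applying Eq. (3) to $f^i_t-\frac\mu2\|\cdot\|^2$ gives $\|\gamma-\frac{L+\mu}2x\|\le\frac{L-\mu}2\|x\|$. One step therefore has the form
$$x^+=cx-\beta y+v-\alpha r,\qquad y^+=x,\qquad\|v\|\le\nu\|x\|.\tag{8}$$
Let $A=\rho+\beta/\rho$ and $B=\rho-\beta/\rho$, so that $A^2-B^2=4\beta$.

In the first case of Eq. (6), $A=|c|+\nu\ge1+\beta$. Replace $c$ by $c'=\operatorname{sign}(c)\,4\beta/A$, and $\nu$ by $\nu'=A-|c'|=\nu+|c-c'|$. Eq. (8) remains valid, and $\nu'/\sqrt{1-c'^2/(4\beta)}=B$. In the second case, substituting for $B$ shows that $A|c|\le4\beta$ is equivalent to $|c|\nu\le4\beta-c^2$, which holds. In both cases we may thus assume
$$c^2<4\beta,\qquad\nu=B\sqrt{1-c^2/(4\beta)},\qquad A|c|\le4\beta.\tag{9}$$

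Consider the positive definite form $Q(x,y)=\|x\|^2-c\langle x,y\rangle+\beta\|y\|^2$. It equals $p^2+q^2$, where
$$p=\|cx/2-\beta y\|/\sqrt\beta,\qquad q=\sqrt{1-c^2/(4\beta)}\,\|x\| .$$
If $r=0$, then
$$Q(x^+,x)=\|x^+-cx/2\|^2+\beta q^2\le(\sqrt\beta\,p+Bq)^2+\beta q^2\le\rho^2(p^2+q^2).$$
The last step holds because the singular values of $\begin{pmatrix}\sqrt\beta&B\\0&\sqrt\beta\end{pmatrix}$ have product $\beta$ and difference $B$. The admissible fixed point $x=y\ne0$, $\gamma=0$ shows that $\rho\ge1$.

The term $r$ adds at most $\alpha\zeta$ to $\sqrt Q$, and averaging cannot increase the maximum of $\sqrt Q$ over clients. Hence $\sqrt Q\le\alpha\zeta\sum_{s<t}\rho^s$. By Eq. (9),
$$\sqrt{1-c^2/(4\beta)}\ge B/A\ge(1-\beta)/(1+\beta),$$
which gives the bound on $x$. The vector $y$ is a previous value of $x$, or an average of such values. The momentum bound follows from $m^i_t-m_t=(y-x)/\eta$.

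**The rate $\rho$ is attained.** Return to the original $c$ and $\nu$. We first find $z\in\mathbb C$ with $|z|=\rho$ and $|z+\beta/z-c|=\nu$. In the first case, take $z=\operatorname{sign}(c)\rho$. In the second, take $z=\rho e^{\mathrm i\theta}$ with $\cos\theta=Ac/(4\beta)$, so that
$$|z+\beta/z-c|^2=4\beta\cos^2\theta-2Ac\cos\theta+c^2+B^2=\nu^2 .$$
Then $\lambda=(1+\beta-z-\beta/z)/\alpha$ satisfies $|\lambda-\frac{L+\mu}2|=\frac{L-\mu}2$.

Identify $\mathbb R^2$ with $\mathbb C$, and consider
$$x_{s+1}=(1+\beta-\alpha\lambda)x_s-\beta x_{s-1}-\alpha r_s,\qquad x_0=x_{-1}=0,\qquad|r_s|=\zeta/2 .$$
Choose the phases of the $r_s$ so that their contributions to $x_t$ are aligned. Since $\rho\ge1$,
$$|x_t|=\frac{\alpha\zeta}2\sum_{s=1}^t\frac{|z^s-(\beta/z)^s|}{|z-\beta/z|}\ge\frac{\alpha\zeta}2\cdot\frac{1-\beta}{1+\beta}\sum_{s<t}\rho^s .$$

Any two planar vectors of equal length are exchanged by a reflection. There is therefore a symmetric matrix $H_s$, with eigenvalues $\mu$ and $L$, such that $H_sx_s=\lambda x_s$. Give two equally weighted clients the losses $\frac12\langle x,H_sx\rangle\pm\langle r_s,x\rangle$, and start at $W_0=m_0=0$. The centralized run stays at zero, and client 1 follows $x_s$.

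To enforce (A2), clip the gradient of the quadratic at $G/2$ in each eigendirection. This preserves the curvature bounds. For small $\zeta/G$, it also leaves the trajectory unchanged up to time $t$.

**The convex threshold is $\Delta=0$.** For $\mu=0$ we have $c+\nu=1+\beta$, and $\Delta=0$ is equivalent to $(1+\beta)c\ge4\beta$. In that case Eq. (6) gives $\rho=1$.

Now let $\Delta>0$. The first case of Eq. (6) can occur only if $c<0$, and then $A=\nu-c>1+\beta$. In the second case,
$$B^2-(1-\beta)^2=\frac{((1+\beta)c-4\beta)^2}{4\beta-c^2}>0 .$$
Either way, $\rho>1$. This proves Theorem 1. ∎

### A.3. Deviation over Many Rounds

**Both methods deviate at most linearly.** All gradients and momenta have norm at most $G$, so all iterates at step $s$ lie within $G\eta s$ of $W_0$. Consequently,
$$\Big\|\sum_ip_i\big(g^i_s(W^i_s)-g^i_s(W_s)\big)\Big\|\le2G\min\{1,L\eta s\}.$$
For both methods, $\bar m_t-m_t$ is a combination of these vectors with nonnegative weights of sum at most one. Summing the momentum bound over time gives Theorem 2(a).

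For part (b), omit the time index and write
$$x_i=W^i-W,\quad\gamma_i=g^i(W^i)-g^i(W),\quad r_i=g^i(W)-g(W),\quad u_i=\gamma_i+r_i .$$
Then $\|\gamma_i\|,\|u_i\|\le2G$, $\|r_i\|\le\zeta$, and $\sum_ip_ir_i=0$.

**Local momentum deviates at square-root rate.** Let $V=\sum_ip_iN(x_i,m^i-m)^2$. Averaging does not increase $V$. Use Eqs. (3) and (5), together with $\|u_i\|^2\le\|\gamma_i\|^2+2\langle r_i,u_i\rangle$. For a local step, this gives
$$\frac{V^+-V}{2\eta}\le4\Delta G^2-\sum_ip_i\langle r_i,x_i\rangle+2\vartheta\sum_ip_i\langle r_i,u_i\rangle .$$
Because the $r_i$ have mean zero, we may replace $x_i$ by $x_i-x_1$ and $u_i$ by $u_i-u_1$. Lemma 1 yields
$$\|x_i-x_1\|\le\sqrt2S,\qquad\|u_i-u_1\|\le\zeta+\min\{2G,\sqrt2LS\}.$$
Since $\vartheta\le\Delta+1/L$, we have $\vartheta\|u_i-u_1\|\le\vartheta\zeta+2\Delta G+\sqrt2S$. Therefore
$$V^+-V\lesssim\eta\big(\Delta G^2+\zeta S+\vartheta\zeta^2\big)\lesssim\eta\big(\Delta G^2+\zeta^2(h+\vartheta)\big).\tag{10}$$
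Sum over the steps and use $\|\bar W-W\|^2\le2V$.

**FedDA deviates at square-root rate.** During a round that starts at step $t'$, put $y_i=W^i-\kappa\bar m_{t'}$ and $z=W-\kappa m$. A local step changes $y_i-z$ by $-\eta u_i$.

By Eq. (4), applied to Eq. (2), the average of the $y_i$ is always $\bar W-\kappa\bar m$. The reset at the end of a round thus replaces each $y_i$ by their average. It cannot increase $V=\sum_ip_i\|y_i-z\|^2$.

Lemma 1 with $\beta=0$ gives $\|x_i-x_1\|\le S_0:=3G\sqrt{\vartheta h}+2\zeta h$. Also, $\langle\gamma_i,x_i\rangle\ge0$ and $\|y_i-z-x_i\|\le2\kappa G$. Hence
$$V^+-V\le2\eta\zeta S_0+8\eta\kappa G^2+4\eta^2G^2\lesssim\eta(\zeta^2h+G^2\vartheta).$$
Finally, $\|\bar W_t-W_t\|\le\sqrt V+\kappa\|\bar m_t-m_t\|$, and
$$\kappa\|\bar m_t-m_t\|\le2G\kappa(1-\beta^t)\le2G\min\{\kappa,\eta t\}\le2G\sqrt{\vartheta\eta t}.$$
This proves Theorem 2. ∎

**Fixed losses attain both orders.** Take equal weights and $W_0=m_0=0$.

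For Proposition 1(a), let $d=1$, $g^1=-G$ and $g^2(x)=\max\{G-L|x|,0\}$. The centralized run stays at zero. In FedDA, the average gradient is never positive and is negative at the second step. So $\bar W$ is nondecreasing and $\bar W_T>0$.

Every later round starts with average gradient at most $-\frac12\min\{L\bar W_T,G\}$. Thus $\bar W_t\to\infty$, and the average gradient is eventually $-G/2$ at every step. This proves (a).

For (b), let $a=1/(2\sqrt R)$, and let $\varphi'(\xi)$ be $G+\xi/h$ clipped to $[G/2,G]$. Use the two losses
$$\varphi(\pm x_1+ax_2)-aGx_2 .$$
They are convex, $G$-Lipschitz and $(2/h)$-smooth. The centralized run stays at zero. By symmetry, $\bar W=(0,w)$. The second coordinate of the average gradient lies in $[-aG/2,0]$, so $w$ is nondecreasing.

In each round, the argument of $\varphi$ starts at $aw$ and falls by at least $\eta G(1-a^2)/2\ge3\eta G/8$ per step. Suppose the round starts with $aw\le hG/16$. Then $\varphi'\le7G/8$ on its last $\lfloor T/2\rfloor\ge T/3$ steps, so the second coordinate of $\bar W-\kappa\bar m$ gains at least $haG/24$.

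After $R$ rounds, either $w\ge hG/(16a)$, or
$$w\ge RhaG/24-\kappa aG/2\ge RhaG/48 .$$
In both cases $w\ge Gh\sqrt R/96=G\sqrt{h\eta t}/96$. ∎

### A.4. Optimal Deviation under a Bit Budget

**Quantized local momentum gives the upper bounds.** For general losses, the output $\hat W=0$ has error at most $G\eta t$.

For convex losses, run local momentum with $T=\lceil t/R\rceil$. Represent states in $\mathbb R^{2d}$, using coordinates in which $N$ is the standard norm. Before each averaging, each client applies unbiased random rounding to its state, on the cubic lattice of mesh $S/\sqrt{2d}$. The rounding error is at most $S$. By Lemma 1, the rounded point is within $2S$ of the other client's state.

Lattice points within $4S$ of a given lattice point correspond to integer vectors of $\ell_1$-norm at most $8d$. There are at most $2^{2d}\binom{10d}{2d}\le2^{12d}$ of them. A greedy coloring with $2^{12d}$ colors therefore gives different colors to distinct points at distance at most $4S$.

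Each client sends the color of its rounded point. The other recovers it as the unique point of that color within $2S$ of its own state. Both restart from the average of the two rounded points. The total cost is at most $24dR$ bits.

By unbiasedness, each averaging adds at most $S^2$ to $\mathbb EV$. Together with Eq. (10), this gives
$$\mathbb EV\lesssim\eta t\big(\Delta G^2+\zeta^2(h+\vartheta)\big).$$
Since $h+\vartheta\lesssim\eta t/R$, the output $W^1_t$ attains the convex upper bound in Eq. (7).

**Many table lookups cannot be guessed cheaply.** Put $n=10^4R$ and $k=\lfloor d/32\rfloor$. For large $C_0$, we have $d\ge5n$, $k\ge20$, and
$$q:=(24dR+n)/n\le k/10 .$$
Choose in $\mathbb R^d$ a *workspace* of dimension $\lceil d/2\rceil$ and $n$ *output planes*, all mutually orthogonal. Let $e_j$ be a unit vector in plane $j$.

The workspace contains a set $\mathcal V$ of $2^k$ unit vectors with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality, two random normalized sign vectors violate this condition with probability at most $e^{-d/16}$, and a union bound applies.

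Client 1 receives uniform vectors $v_1,\dots,v_n\in\mathcal V$. Client 2 receives uniform tables $\chi_1,\dots,\chi_n:\mathcal V\to\{\pm1\}$. All these inputs are independent. Write $\sigma_j=\chi_j(v_j)$.

**Lemma 2.** *After an exchange of at most $24dR$ bits, any guesses $\hat\sigma_j\in\{\pm1\}$ made by client 1 contain at least $n/4$ errors in expectation.*

*Proof.* It suffices to treat deterministic protocols. Let $\Pi$ be the transcript followed by the $n$ guesses, so its entropy is at most $nq$ bits. The inputs that produce a given $\Pi$ form a product set. The two clients' inputs therefore remain independent given $\Pi$.

Independence of the input coordinates gives
$$\sum_jI(v_j;\Pi)\le nq,\qquad\sum_{j,v}I(\chi_j(v);\Pi)\le nq .$$
Let $b_{j,v}=\mathbb E[\chi_j(v)\mid\Pi]$ and $\mathcal A_j=\{v:|b_{j,v}|>1/4\}$. Pinsker's inequality gives $\mathbb Eb_{j,v}^2\le2I(\chi_j(v);\Pi)$. Hence $\sum_j\mathbb E|\mathcal A_j|\le32nq$.

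Let $J$ be an independent uniform index, and let $P=\Pr(v_J\in\mathcal A_J)$. If $v_J$ is replaced by a fresh uniform vector, this event has probability at most $32q2^{-k}$. The relative entropy of the original law of $(J,\Pi,v_J)$ with respect to the modified one is $\frac1n\sum_jI(v_j;\Pi)\le q$. Data processing yields
$$P\,\big(k-\log_2(32q)\big)\le q+1,$$
so $P\le1/4$. By conditional independence,
$$\mathbb E[\hat\sigma_J\sigma_J]=\mathbb E[\hat\sigma_Jb_{J,v_J}]\le1/4+P\le1/2 .$$
Thus $\Pr(\hat\sigma_J\ne\sigma_J)\ge1/4$. ∎

We will construct losses from these inputs so that the component of $W_t$ in plane $j$ is $\sigma_jw_j$, where $w_j$ does not depend on the inputs. Guess $\sigma_j$ by the sign of $\langle\hat W,w_j\rangle$. Each wrong guess implies an error of at least $\|w_j\|$ in that plane. Since $\sqrt K\ge K/\sqrt n$ for $0\le K\le n$, Lemma 2 gives
$$\mathbb E\|\hat W-W_t\|\ge\frac{\sqrt n}4\min_j\|w_j\|.\tag{11}$$
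This bound is an average over inputs, so it also bounds the worst case.

**SGDM performs the lookups on convex losses.** Let $s_0=\lceil(2\vartheta+4/L)/\eta\rceil$, which depends only on $\beta$ and $\eta L$. Fix $0<F\le\zeta/6$ and an integer $s$ with $s_0\le s\le t/(34n)$. Such an $s$ exists for large $C_0$.

The run begins with $n$ blocks of $17s$ steps. In block $j$, the losses are as follows.

| Steps | Client 1 | Client 2 |
|---|---|---|
| First $8s$ | $-2F\langle v_j,x\rangle$ | $0$ |
| Middle $s$ | $-2F\langle v_j,x\rangle$ | $\Psi_j(x)$ |
| Last $8s$ | $2F\langle v_j,x\rangle$ | $0$ |

Here $\Psi_j$ is a Moreau envelope:
$$\Psi_j(x)=\min_y\Big\{\Phi_j(y)+\frac L2\|x-y\|^2\Big\},\qquad\Phi_j(y)=2F\max_{v\in\mathcal V}\langle v-\chi_j(v)e_j,\,y\rangle .$$
It is convex, $L$-smooth and $2\sqrt2F$-Lipschitz. Moreover, $\nabla\Psi_j(x)=p$ whenever $p\in\partial\Phi_j(x-p/L)$. Assumptions (A1)–(A3) hold, and each client's losses depend only on its own input.

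We claim that along the centralized run, the average gradients in the three phases are
$$-Fv_j,\qquad-F\sigma_je_j,\qquad Fv_j .$$
We argue by induction over the steps. Only the middle phase needs checking. By the induction hypothesis, $\|m\|\le F$. By Eq. (4), the point $z=W-\kappa m$ has workspace component $8\eta sFv_j$, and $|\langle e_j,z\rangle|\le\eta sF$.

At $z$, the linear form $\langle v_j-\sigma_je_j,\cdot\rangle$ thus exceeds every other form in the maximum by at least $4\eta sF-2\eta sF=2\eta sF$. Put $p=2F(v_j-\sigma_je_j)$. The point $W-p/L$ is within $\kappa F+2\sqrt2F/L$ of $z$, and differences of the forms are $2\sqrt2$-Lipschitz. The margin therefore decreases by at most
$$2\sqrt2\kappa F+8F/L\le2\eta sF .$$
So the form indexed by $v_j$ is still maximal at $W-p/L$, and $\nabla\Psi_j(W)=p$. This proves the claim.

The blocks end by step $t/2$. At that point, the component in plane $j$ is $\sigma_ja_je_j$, where $a_j$ is independent of the inputs and
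$$\eta sF/2\le(\eta s-\kappa)F\le a_j\le\eta sF.\tag{12}$$
This uses the fact that a gradient $g$ contributes $-\eta(1-\beta^\ell)g$ to the iterate $\ell$ steps later. The same fact shows that $a_j$ is nondecreasing in time, as long as no further loss acts on plane $j$.

**The communication term is unavoidable.** Take $F=\zeta/6$ and $s=\lfloor t/(34n)\rfloor$, and let all remaining losses be zero. Eqs. (11) and (12) give
$$\mathcal D_{\rm cvx}(t,R)\gtrsim\zeta\eta s\sqrt n\gtrsim\zeta\eta t/\sqrt R.\tag{13}$$

For the other two lower bounds, take $s=s_0$ and put $G'=G/\sqrt n$. After the blocks, both clients receive the same losses, chosen independently of the inputs. Each is a sum, over the output planes, of even functions that are $L$-smooth and $G'$-Lipschitz. Such sums satisfy (A1)–(A3). Evenness preserves the form $\sigma_jw_j$, so it suffices to study one plane with $\sigma_j=1$.

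**Nonconvex losses amplify the signs linearly.** Take $F=\zeta/6$. On the coordinate $y=\langle e_j,x\rangle$, use the loss whose derivative is $-Ly$ clipped to $[-G',G']$.

Initially $y\ge\zeta/(3L)$ by Eq. (12), and the momentum in this coordinate is nonpositive. Thus $y$ is nondecreasing. If $y\ge Y$ at some step, then $\ell$ steps later
$$y\ge Y+(\eta\ell-\kappa)\min\{LY,G'\}.$$
So $y$ at least doubles every $s_0$ steps until $Ly\ge G'$. For large $C_1$, this takes at most $t/4$ steps. At least $t/4$ steps remain, which gives $\|w_j\|\ge G'(\eta t/4-\kappa)\ge G'\eta t/8$. By Eq. (11),
$$\mathcal D(t,R)\ge G\eta t/32 .$$

**Convex losses amplify the signs when $\Delta>0$.** Identify the plane with $\mathbb C$, and count steps $\ell$ from the end of the blocks. We prescribe a trajectory $x_\ell$ and then choose losses that produce it. With $z_\ell=x_{\ell+1}/x_\ell$, the SGDM recursion requires the gradient $\gamma_\ell=\lambda_\ell x_\ell$, where
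$$\alpha\lambda_\ell=1+\beta-z_\ell-\beta/z_{\ell-1}.$$
Call the step *admissible* if
$$\operatorname{Re}\lambda_\ell\ge|\lambda_\ell|^2/L,\qquad|\lambda_\ell x_\ell|\le G'.\tag{14}$$

Every admissible step is produced by an even convex loss of the required kind. If $\gamma_\ell=0$, take the zero loss. Otherwise, let $e=\gamma_\ell/|\gamma_\ell|$ and take $H(\langle e,x\rangle)$, where $H'(\xi)$ is $L\xi$ clipped to $[-|\gamma_\ell|,|\gamma_\ell|]$. The first condition in Eq. (14) says $L\langle e,x_\ell\rangle\ge|\gamma_\ell|$, so the gradient at $x_\ell$ is $\gamma_\ell$.

Put $a=\Delta/(2\eta)$. We use the outward spiral
$$z_\ell=\exp(\mathrm i\omega_\ell+a\omega_\ell^2),\qquad\omega_\ell=\min\Big\{\omega_*,\frac{\eta G'}{2|x_\ell|}\Big\}.\tag{15}$$
In this construction, $\omega_*>0$ and all $O(\cdot)$ constants depend only on $\beta$ and $\eta L$.

Suppose two consecutive steps obey Eq. (15). Then $1\le\omega_{\ell-1}/\omega_\ell\le\exp(a\omega_{\ell-1}^2)$, so $\omega_{\ell-1}=\omega_\ell+O(\omega_\ell^3)$. Taylor expansion gives
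$$\eta\lambda_\ell=-\mathrm i\omega_\ell+(\vartheta/\eta-a)\,\omega_\ell^2+O(\omega_\ell^3),$$
and hence
$$\eta\big(\operatorname{Re}\lambda_\ell-|\lambda_\ell|^2/L\big)=(\Delta/\eta-a)\,\omega_\ell^2+O(\omega_\ell^3)=a\omega_\ell^2+O(\omega_\ell^3).$$
Choose $\omega_*$ so small that this is strictly positive and $\eta|\lambda_\ell|<2\omega_\ell$. Both conditions in Eq. (14) then hold.

It remains to enter the spiral from the state left by the blocks. Let $z_*=\exp(\mathrm i\omega_*+a\omega_*^2)$ and $\alpha\lambda_*=1+\beta-z_*-\beta/z_*$. The same expansion gives
$$\operatorname{Re}\lambda_*>|\lambda_*|^2/L,\qquad\eta|\lambda_*|<2\omega_*.\tag{16}$$
Initially use $\gamma_\ell=\lambda_*x_\ell$. Each such step multiplies $x_\ell-(\beta/z_*)x_{\ell-1}$ by $z_*$, and multiplies $x_\ell-z_*x_{\ell-1}$ by $\beta/z_*$.

Since $|x_{-1}|\le|x_0|$, the first quantity starts with modulus at least $(1-\beta)|x_0|$, and both start at $O(|x_0|)$. Thus $x_\ell/x_{\ell-1}\to z_*$, uniformly over the possible starting states. After $O(1)$ steps, the choice $z_\ell=z_*$ gives a $\lambda_\ell$ that still satisfies the strict inequalities in Eq. (16). Up to that time $|x_\ell|=O(|x_0|)$, and at that time also $|x_0|=O(|x_\ell|)$.

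Now take $F=\iota\zeta/\sqrt n$, with $\iota=\iota(\beta,\eta L)\in(0,1/6]$. By Eq. (12), $|x_0|/(\eta G')$ lies between $\iota s_0\zeta/(2G)$ and $2\iota s_0$. For small $\iota$, we therefore have $|x_\ell|\le\eta G'/(2\omega_*)$ throughout the entry phase. All its steps are admissible, its last step obeys Eq. (15), and we follow Eq. (15) from then on.

The modulus grows by the factor $\exp(a\omega_*^2)$ per step until it reaches $\eta G'/(2\omega_*)$. Including the entry phase, this takes $O(\log(4G/\zeta))$ steps, which is at most $t/4$ for large $C_1$. Afterwards,
$$|x_{\ell+1}|^2-|x_\ell|^2\ge2a\omega_\ell^2|x_\ell|^2=\Delta\eta G'^2/4 .$$
At least $t/4$ steps remain, so $\|w_j\|\ge G'\sqrt{\Delta\eta t}/4$. By Eq. (11),
$$\mathcal D_{\rm cvx}(t,R)\ge G\sqrt{\Delta\eta t}/16 .$$
Together with Eq. (13), this gives the convex lower bound in Eq. (7) and completes the proof of Theorem 3. ∎
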